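# Locally Secure Slepian-Wolf Encoders at the Compression Limit Amplify Privacy Against Every Strictly Degraded Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Summary.** A Slepian-Wolf encoder at the compression limit gives a weakly secure key against an eavesdropper who holds the decoder's side-information. Watanabe, Matsumoto and Uyematsu showed that this key fails both the variational distance criterion and the divergence criterion when the conditional information variance is positive. For finite i.i.d. sources, we show that the conclusion is reversed as soon as the eavesdropper's observation is strictly degraded. The encoder may be nonlinear, but it must be *locally secure*: exponentially secure against someone who sees only some small fixed fraction of the symbols. For a linear encoder of uniform symbols, dual distance proportional to $n$ suffices. If the decoding error is $\varepsilon$, the variational distance is $O(\varepsilon^{1-\theta})$ plus an exponentially small term, for every $\theta\in(0,1)$. The divergence criterion holds if $\varepsilon=O(n^{-1-\alpha})$ for some $\alpha>0$, or if the encoder is linear and $\varepsilon\to0$. These results come from a dimension-free inequality that converts weak security into stronger security without changing the key.

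## 1. Introduction

In information theoretic key agreement [1], [2], Alice and Bob first obtain a common string $X^n$. They then compress it to a key that is almost independent of the observation of an eavesdropper, Eve. This second step is privacy amplification [3]. Its quality is measured by the normalized divergence (weak security), the variational distance, or the divergence (strong security).

Coding theory offers a natural candidate for the compression function. If a Slepian-Wolf code [4] with side-information $Y^n$ has rate tending to $H(X|Y)$ and vanishing error, then its output is weakly secure against $Y^n$ [2], [5]. Watanabe, Matsumoto and Uyematsu [6], extending a result of Hayashi [7], proved that no more is true: if $\mathrm{Var}[\log P_{X|Y}(X|Y)]>0$, the variational distance tends to one and the divergence is at least of order $\sqrt n$. They concluded that the stronger criteria call for functions that are not based on Slepian-Wolf codes. Similar negative results are known for random capacity-based wiretap codes [8] and for the weakly secure polar scheme [9].

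These results concern an Eve whose observation is exactly as good as the one for which the code was designed. A designer can always aim at a slightly better observation, at a slight cost in rate. The question that matters for design is therefore whether good decoding implies strong security against a slightly noisier Eve. Some hypothesis is needed, since an encoder may copy one source symbol to its output without affecting its rate or its reliability.

In this paper, we show that it is enough to exclude leakage of this local kind. Let $D$ be the divergence against $Y^n$. Let $\Delta_\eta$ be the variational distance against an Eve who sees each $Y_i$ with a probability $\eta$, which may be as small as we like. Let $\Delta$ be the variational distance against a strictly degraded version of $Y^n$. We prove that every key satisfies
$$\Delta^2\,\log\frac1{\Delta_\eta}\le C\,(D+1),$$
where $C$ depends only on $\eta$ and on the maximal correlation of the degrading channel. If $\Delta_\eta$ is exponentially small, which we call local security, then $D=o(n)$ implies $\Delta\to0$. For locally secure encoders at the compression limit, this inequality and its refinements give the following.

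- Vanishing decoding error implies the variational distance criterion against every strictly degraded Eve. This also holds for quantum side-information.
- The divergence criterion follows if the error is $O(n^{-1-\alpha})$, whereas error $O(n^{-1})$ is not enough.
- For linear encoders, vanishing error already gives exponentially small divergence.
- If the bins also have minimum distance proportional to $n$, then decodability with slightly better side-information is *equivalent* to security against slightly worse side-information.

The relation to earlier work is as follows. The general conversion of weak into strong security by Maurer and Wolf [10] changes the scheme by applying an extractor. Here the key is unchanged. For a linear function and an erasure eavesdropper, security reduces to erasure decoding of the dual code [11], [12], which has no analogue for general functions. For binary symmetric noise, bounds have been derived from the dual distance alone [13] and from performance on the erasure channel [14], but they stop short of the entropy limit. On the decoding side, it is known that a large minimum distance gives sharp thresholds [15] and turns list decoding into unique decoding [16]. Our theorem is a counterpart for security.

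For a linear encoder and additive noise, one can discard the unlikely syndromes on which the density is large and then use the Fourier argument of Dodis and Smith [17]. For a general encoder, such a truncation destroys local independence. We instead extrapolate Eve's test from tests that read few symbols, and use local security again to bound the moments of the remainder. The use of bounded independence to control a second moment is familiar from pseudorandomness [18]. The analytic continuation in Appendix A is in the spirit of the heat smoothing estimates in [19], [20].

The paper is organized as follows. Section 2 gives the definitions. Section 3 treats the variational distance criterion and Section 4 the divergence criterion. Section 5 concludes. The two criteria need separate treatment, because a locally secure nonlinear encoder can satisfy the first while its divergence grows almost linearly (Proposition 16).

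## 2. Preliminaries

### 2.1 Privacy Amplification

Alphabets are finite, letters of probability zero are deleted, and logarithms are natural. We write $d(P,Q)=\frac12\sum_a|P(a)-Q(a)|$, and $h_b$ for the binary entropy. Let $(X^n,Y^n)$ be i.i.d., let $f_n:\mathcal X^n\to\{1,\dots,M_n\}$ with $M_n\le|\mathcal X|^n$, and let $S=f_n(X^n)$. With $P_U$ the uniform distribution, put
$$D(f_n|Y)=D(P_{SY^n}\|P_U\times P_Y^n),\qquad \Delta(f_n|Y)=d(P_{SY^n},P_U\times P_Y^n).$$
The *normalized divergence* (weak), *variational distance* and *divergence* (strong) criteria against $Y$ require $D(f_n|Y)/n\to0$, $\Delta(f_n|Y)\to0$ and $D(f_n|Y)\to0$, respectively. A maximal coupling and Fano's inequality give
$$D(f_n|Y)\le \Delta(f_n|Y)\log M_n+h_b(\Delta(f_n|Y)).\tag{1}$$

### 2.2 Strictly Degraded Eavesdroppers and Local Security

The maximal correlation $\rho(Y;Z)$ is the supremum of $\|\mathrm E[g(Z)|Y]\|_2$ over all $g$ with $\mathrm E g(Z)=0$ and $\|g(Z)\|_2\le1$. It is less than one exactly when $Y$ and $Z$ have no nonconstant common function [21].

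**Definition 1.** $Z$ is *strictly degraded* from $Y$ if $P_{XZ}$ can be realized by a Markov chain $X-Y-Z$ with $\rho(Y;Z)<1$.

We use two examples.

1. Let $Y^{[t]}$ equal $Y$ with probability $t$ and an erasure otherwise. Then $\rho(Y;Y^{[t]})^2\le t$. Similarly, $Y^{[s]}$ is strictly degraded from $Y^{[t]}$ for $s<t$.
2. Let $Z$ be given, with $\lambda=\rho(X;Z)<1$. Let $Z^{+\delta}$ equal $X$ with probability $\delta$ and $Z$ otherwise, together with a flag saying which. Then $H(X|Z^{+\delta})=(1-\delta)H(X|Z)$. We recover $P_{XZ}$ by sampling from $P_{Z|X}$ whenever $X$ is shown, and this channel satisfies
$$\rho^2\le1-\delta(1-\lambda^2).\tag{2}$$

By the second example, every Eve who has no common part with $X$ is strictly degraded from side-information of almost the same conditional entropy.

**Definition 2.** $\{f_n\}$ is *locally secure* for $Y$ if there are $\eta\in(0,1]$ and $c>0$ such that $\Delta(f_n|Y^{[\eta]})\le e^{-cn}$ for all large $n$.

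Local security for $X$ implies local security for every $Y$. We call $f_n$ *$k$-resilient* (cf. [22]) if $S$ is uniform and independent of $X_K$ whenever $|K|<k$. For uniform $X$ and a matrix $H$ of full row rank, $x\mapsto Hx$ is $k$-resilient exactly when its *dual distance*, the least weight of a nonzero vector in the row space, is at least $k$.

**Proposition 3.** Each of the following implies local security for $Y$.

(a) $f_n$ is $\gamma n$-resilient for some fixed $\gamma>0$.

(b) $\Delta(f_n|Z)$ decays exponentially for some $Z$ obtained from $Y$ through a channel with linearly independent rows.

*Proof.* In case (a), $\Delta(f_n|Y^{[\gamma/2]})\le\Pr\{\mathrm{Bin}(n,\gamma/2)\ge\gamma n\}$. In case (b), the channel can be undone by a linear map of some $\ell^1$ operator norm $\Lambda\ge1$. Hence the variational distance against $Y_K$ is at most $\Lambda^{|K|}\Delta(f_n|Z)$. Averaging over $K$ gives $\Delta(f_n|Y^{[\eta]})\le(1+\eta(\Lambda-1))^n\Delta(f_n|Z)$, and we take $\eta$ small. $\square$

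Part (b) shows that local security is necessary for exponential security against such a $Z$.

### 2.3 Encoders of Slepian-Wolf Codes

A code $\Phi_n=(\phi_n,\psi_n)$ for side-information $Y$ has error probability $\varepsilon_n=\Pr\{\psi_n(\phi_n(X^n),Y^n)\ne X^n\}$. The codes *achieve the compression limit* if $\frac1n\log M_n\to H(X|Y)$ and $\varepsilon_n\to0$. They are then weakly secure against $Y$, by Fano's inequality and the identity
$$D(\phi_n|Y)=\log M_n-nH(X|Y)+H(X^n|S,Y^n).\tag{3}$$
We need a tail version of this fact.

**Lemma 4.** For every $L>0$,
$$\Pr\{M_nP(S|Y^n)>L\}\le2\varepsilon_n+\Pr\{2M_nP(X^n|Y^n)>L\}.$$

*Proof.* Fix $(s,y^n)$ and let $p^*$ be the largest posterior probability of a source word. The words of posterior probability below $1/2$ have total mass at most $2(1-p^*)$. Hence $P(X^n|S,Y^n)\ge1/2$ except with probability $2\varepsilon_n$. On this event, $P(S|Y^n)\le2P(X^n|Y^n)$. $\square$

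## 3. Variational Distance Criterion

### 3.1 Statement of Results

The main inequality involves no code. Let $Q=Q_A\times Q_Y^n$ be a distribution of full support on $\mathcal A\times\mathcal Y^n$, and let $P$ be an arbitrary distribution on that set. Let $V$ be a channel whose input and output have maximal correlation at most $\rho\in(0,1)$ under $Q_Y$. For $K\subset\{1,\dots,n\}$, let $P_K$ and $Q_K$ be the marginals of $(a,y_K)$. Define
$$\Delta_V=d(PV^n,QV^n),\qquad\Delta_t=\mathrm E_{K\sim t}\,d(P_K,Q_K),\qquad\tau(L)=P\{P>LQ\}.$$
Here $V^n$ acts on $y^n$ only, and $K\sim t$ contains each index independently with probability $t$. Note that $\Delta_t$ is nondecreasing in $t$.

**Theorem 5.** Let $\eta\in(0,1]$ and $L\ge1$.

(i) For every integer $m\ge0$,
$$\Delta_V\le\sqrt{\tau(L)}+\sqrt L\,\rho^{m+1}+2\left(\frac{4e}{\eta}\right)^m\sqrt{\Delta_\eta}.\tag{4}$$

(ii) For every $\theta\in(0,1)$ there are $C,a>0$, depending only on $\theta,\eta,\rho$, such that
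$$\Delta_V\le C\left(\tau(L)^{1-\theta}+\sqrt L\,\Delta_\eta^{\,a}\right).\tag{5}$$

If $\Delta_\eta=0$ then $P=Q$, and we ignore this case below. Throughout, $B=\log(4e/\eta)$.

**Corollary 6.** With $C_0=\max\{64B/\log(1/\rho),\,32\}$,
$$\Delta_V^2\,\log\frac1{\Delta_\eta}\le C_0\,\bigl(D(P\|Q)+1\bigr).\tag{6}$$
In particular, if $\{f_n\}$ is weakly secure against $Y$ and locally secure for $Y$, then $\Delta(f_n|Z)\to0$ for every $Z$ strictly degraded from $Y$.

For Slepian-Wolf encoders, the decoding error itself bounds the variational distance.

**Theorem 7.** Let $\{\Phi_n\}$ achieve the compression limit for $Y$, with encoders that are locally secure for $Y$. Let $Z$ be strictly degraded from $Y$. For every $\theta\in(0,1)$ there are $C,c'>0$ such that, for all large $n$,
$$\Delta(\phi_n|Z)\le C\,\varepsilon_n^{1-\theta}+e^{-c'n}.\tag{7}$$

By [6], the same encoders have $\Delta(\phi_n|Y)\to1$ if the conditional information variance is positive. Taking $Y=Z^{+\delta}$ in Theorem 7 gives the key rate $(1-\delta)H(X|Z)$ whenever $\rho(X;Z)<1$. The margin may even shrink so that it costs only $O(\sqrt n)$, the order of the obstruction in [6].

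**Corollary 8.** Suppose $\rho(X;Z)<1$, and fix $\eta\in(0,1]$ and $c,b,\alpha>0$. There is $\beta>0$ with the following property. Let $\Phi_n$ be a code for $Y=Z^{+\beta/\sqrt n}$ such that $|\log M_n-nH(X|Y)|\le b\sqrt n$ and $\Delta(\phi_n|X^{[\eta]})\le e^{-cn}$. Then $\log M_n\ge nH(X|Z)-O(\sqrt n)$ and
$$\Delta(\phi_n|Z)\le\sqrt{2\varepsilon_n+\alpha}+o(1).$$

Under an additional distance condition, the two coding problems have the same solutions.

**Theorem 9.** Let $\{f_n\}$ be locally secure for $Y$, with $\frac1n\log M_n\to H(X|Y)$. Suppose that distinct words with the same image differ in at least $\gamma n$ positions, for a fixed $\gamma>0$. The following are equivalent.

(a) $\{f_n\}$ is weakly secure against $Y$.

(b) For every $\delta\in(0,1)$, $X^n$ can be decoded with vanishing error from $S$ and the side-information $(Y,X^{[\delta]})$.

(c) For every $\delta\in(0,1)$, $\Delta(f_n|Y^{[1-\delta]})\to0$.

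**Remark 10 (wiretap codes).** Corollary 6 does not require $Y^n$ to be i.i.d. under $P$. Suppose that each message $S$ is sent as a uniform word $X^n$ of a subcode of size $e^{nI(X;Y)+o(n)}$, and that $X^n$ is decodable from $(S,Y^n)$ with vanishing error. Suppose also that, within each subcode, any fewer than $\gamma n$ coordinates are i.i.d. according to $P_X$. Then
$$D(P_{SY^n}\|P_S\times P_Y^n)=nI(X;Y)-I(X^n;Y^n|S)=o(n).$$
By (6), $d(P_{SZ^n},P_S\times P_Z^n)\to0$ for every strictly degraded $Z$. In the terminology of [8], such a capacity-based code for $Y$ is a resolvability-based code for $Z$.

**Remark 11 (quantum eavesdropper).** Inequality (6) also holds for density operators, as shown in Appendix C. Since (3) and Fano's inequality remain valid for quantum side-information, so does the conclusion $\Delta(\phi_n|Z)\to0$ of Theorem 7.

### 3.2 Proof of Theorem 5

Choose $g(a,z^n)\in\{-1,1\}$ with $2\Delta_V=\mathrm E_{PV^n}g-\mathrm E_{QV^n}g$. Let $h(a,y^n)=\sum_{z^n}V^n(z^n|y^n)g(a,z^n)$. Then $|h|\le1$ and $2\Delta_V=\mathrm E_Ph-\mathrm E_Qh$. We write $\|\cdot\|_{Q,p}$ for the norm of $L^p(Q)$.

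Split the functions of each $y_i$ into constants and functions of mean zero. This gives the orthogonal decomposition $h=\sum_jh^{(j)}$, in which $h^{(j)}$ collects the terms with exactly $j$ factors of mean zero. Decompose $g$ in the same way under $QV^n$. The channel preserves constants, and maps functions of mean zero to functions of mean zero with norm at most $\rho$. Therefore $\|h^{(j)}\|_{Q,2}\le\rho^j\|g^{(j)}\|_{QV^n,2}$, and
$$\sum_j\rho^{-2j}\|h^{(j)}\|_{Q,2}^2\le1.\tag{8}$$
Let $h_I=\mathrm E_Q[h|a,y_I]$ and
$$T_th=\mathrm E_{I\sim t}\,h_I=\sum_jt^jh^{(j)}.$$
For small $t$, this is an average of bounded tests that read few symbols.

**Lemma 12.** Let $p\ge2$ be even, $t_0,\dots,t_m\in[0,\eta/p]$, and $c_0,\dots,c_m\in\mathbb R$. Put $A=\sum_i|c_i|$, $u=\sum_ic_iT_{t_i}h$ and $r=h-u$. Then
$$2\Delta_V\le2A\Delta_\eta-\mathrm E_Qr+\sqrt L\,\|r\|_{Q,2}+\tau(L)^{1-1/p}\left(1+\|u\|_{Q,p}+A(2\Delta_\eta)^{1/p}\right).$$

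*Proof.* For $l\le p$, expand $u^l$ into averages of products $h_{I_1}\cdots h_{I_l}$, where the sets $I_1,\dots,I_l$ are independent. The absolute values of the coefficients sum to $A^l$. Each product is bounded by one and depends only on $(a,y_K)$, where $K=I_1\cup\dots\cup I_l$. This set contains each index independently with a common probability of at most $\eta$. Hence
$$|\mathrm E_Pu^l-\mathrm E_Qu^l|\le2A^l\Delta_\eta.\tag{9}$$
Taking $l=p$ and using $|h|\le1$, we obtain
$$\|r\|_{P,p}\le1+\|u\|_{Q,p}+A(2\Delta_\eta)^{1/p}.$$
Apply the Cauchy-Schwarz inequality on $\{P\le LQ\}$ and Hölder's inequality on its complement. This gives
$$\mathrm E_P|r|\le\sqrt L\,\|r\|_{Q,2}+\tau(L)^{1-1/p}\|r\|_{P,p}.$$
The lemma follows from $2\Delta_V=(\mathrm E_Pu-\mathrm E_Qu)+\mathrm E_Pr-\mathrm E_Qr$ and (9) with $l=1$. $\square$

*Proof of Theorem 5(i).* Take $p=2$ and $t_i=i\eta/(2m)$, with $t_0=0$ if $m=0$. Let
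$$c_i=\prod_{l\ne i}\frac{1-t_l}{t_i-t_l}$$
be the coefficients of Lagrange extrapolation to the point $1$. Then
$$A\le\left(\frac{2m}\eta\right)^m\sum_{i=0}^m\frac1{i!\,(m-i)!}\le\left(\frac{4e}\eta\right)^m.$$
We have $u=\sum_j\mu_jh^{(j)}$ with $\mu_j=\sum_ic_it_i^j$, and $\mu_j=1$ for $j\le m$. For every $j$, Newton's interpolation formula for $F(t)=t^j$ gives
$$\mu_j=\sum_{l=0}^mF[t_0,\dots,t_l]\prod_{i<l}(1-t_i),\qquad1-\mu_j=F[t_0,\dots,t_m,1]\prod_{i=0}^m(1-t_i).$$
Divided differences of $t^j$ at nonnegative points are nonnegative, so $0\le\mu_j\le1$. It follows that $\mathrm E_Qr=0$ and $\|u\|_{Q,2}\le1$, and (8) gives $\|r\|_{Q,2}\le\rho^{m+1}$. Lemma 12 now yields
$$2\Delta_V\le2A\Delta_\eta+\sqrt L\rho^{m+1}+2\sqrt{\tau(L)}+A\sqrt{2\Delta_\eta},$$
which implies (4). $\square$

*Proof of Theorem 5(ii).* Take an even $p\ge1/\theta$. In Appendix A we find $C_1\ge2$ and $\kappa\in(0,1)$, depending only on $p,\eta,\rho$, such that for every $m\ge1$ the nodes and coefficients in Lemma 12 can be chosen with
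$$A\le C_1^m,\qquad\|r\|_{Q,p}\le C_1\kappa^m.\tag{10}$$
Let $m=\lfloor\log(1/\Delta_\eta)/(p\log C_1)\rfloor$. If $m=0$, then $\Delta_\eta>C_1^{-p}$ and (5) holds for large $C$. Otherwise $A\le\Delta_\eta^{-1/p}$ and $\|u\|_{Q,p}\le1+C_1$. Both $|\mathrm E_Qr|$ and $\|r\|_{Q,2}$ are at most $C_1\kappa^m$, which is bounded by a constant times a fixed positive power of $\Delta_\eta$. Lemma 12 gives (5). $\square$

### 3.3 Proofs of Corollaries 6 and 8 and Theorems 7 and 9

For a key $S$, we take $P=P_{SY^n}$ and $Q=P_U\times P_Y^n$. Then $\Delta_V=\Delta(f_n|Z)$ and $\Delta_\eta=\Delta(f_n|Y^{[\eta]})$, and $\tau(L)$ is the left side of Lemma 4.

*Proof of Corollary 6.* The negative part of $\log(P/Q)$ has mean at most one under $P$. By Markov's inequality,
$$\tau(L)\le\frac{D(P\|Q)+1}{\log L}\qquad(L>1).\tag{11}$$
Let $k=\log(1/\Delta_\eta)$, which we may assume to be positive, and let $\nu=16/C_0$. Thus $\nu\le1/2$ and $\nu\le\log(1/\rho)/(4B)$. Use (4) with $m=\lfloor k/(4B)\rfloor$ and $L=e^{\nu k}$. The last two terms sum to at most $3e^{-\nu k/2}\le3/\sqrt{\nu k}$. Hence $\Delta_V\le4\sqrt{(D(P\|Q)+1)/(\nu k)}$, which is (6). $\square$

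*Proof of Theorem 7.* Let $\eta,c$ be as in Definition 2, and use (5) with $L=e^{acn}$. Then $\sqrt L\Delta_\eta^a\le e^{-acn/2}$. Since $\log M_n=nH(X|Y)+o(n)$, Lemma 4 and Hoeffding's inequality show that $\tau(L)$ is at most $2\varepsilon_n$ plus an exponentially small term. $\square$

The same proof allows any rate below $H(X|Y)+ac$, so the codes need only be close to the limit.

*Proof of Corollary 8.* The variance of $\log P_{X|Y}(X|Y)$ is at most $v=\mathrm E[\log^2P_{X|Z}(X|Z)]$, whatever $\beta$ is. Choose $b'>0$ with $v/b'^2\le\alpha$, and let $L=2e^{(b+b')\sqrt n}$. Lemma 4 and Chebyshev's inequality give $\tau(L)\le2\varepsilon_n+\alpha$. Use (4) with $m=\lfloor cn/(4B)\rfloor$. The last term is at most $2e^{-cn/4}$. By (2),
$$\rho^{m+1}\le\exp\left(-\frac{\beta c(1-\lambda^2)\sqrt n}{8B}\right).$$
The middle term therefore vanishes if $\beta>4B(b+b')/(c(1-\lambda^2))$. The bound on $\log M_n$ follows from $H(X|Y)=(1-\beta/\sqrt n)H(X|Z)$. $\square$

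*Proof of Theorem 9.* Corollary 6 shows that (a) implies (c). Conversely,
$$D(f_n|Y)\le D(f_n|Y^{[1-\delta]})+\delta n\log|\mathcal Y|,$$
so (c) and (1) imply (a).

By (3), statement (a) is equivalent to $H(X^n|S,Y^n)=o(n)$. Under (b), Fano's inequality bounds this entropy by $\delta n\log|\mathcal X|+o(n)$ for every $\delta$, which gives (a).

Finally, assume (a) and fix $0<\alpha<-\gamma\log(1-\delta)$. At most $e^{\alpha n}$ words have posterior probability at least $e^{-\alpha n}$ given $(S,Y^n)$. By Markov's inequality, $X^n$ is one of them with probability tending to one. Each other word on this list agrees with all the revealed symbols of $X^n$ with probability at most $(1-\delta)^{\gamma n}$. The union bound gives (b). $\square$

## 4. Divergence Criterion

### 4.1 Statement of Results

**Theorem 13.** Under the hypotheses of Theorem 7, suppose that $\varepsilon_n=O(n^{-1-\alpha})$ for some $\alpha>0$. Then $D(\phi_n|Z)\to0$.

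For linear functions, no rate of convergence needs to be assumed.

**Theorem 14.** Let $\mathcal X$ be a finite field, let $P_{XY}$ be arbitrary, and let $f_n:\mathcal X^n\to\mathcal X^{r_n}$ be linear. Suppose that $\{f_n\}$ is weakly secure against $Y$ and locally secure for $Y$. Then $\Delta(f_n|Z)$ and $D(f_n|Z)$ decay exponentially for every $Z$ strictly degraded from $Y$.

These results can be read in terms of thresholds. For each criterion, take the supremum of the $t$ for which it holds against $Y^{[t]}$. For functions that are locally secure for $Y$, Corollary 6 says that the weak threshold equals the variational distance threshold. If the functions are also linear, Theorem 14 says that all three thresholds are equal. For binary linear codes we obtain a characterization.

**Corollary 15.** Let $X$ be a uniform bit. Let $\phi_n(x)=H_nx$, with $H_n$ of full row rank and dual distance $d_n$, be encoders that achieve the compression limit for $Y$. Let $Z$ be strictly degraded from $Y$ and not independent of $X$. Then $D(\phi_n|Z)$ decays exponentially if and only if $\liminf_n d_n/n>0$.

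The next proposition, proved in Appendix B, shows that the hypotheses cannot be weakened much.

**Proposition 16.** Let $X$ be a uniform bit and $0<H(X|Y)\le H(X|Z)<\log2$.

(a) For every $k_n=o(n)$, there are $k_n$-resilient linear encoders that achieve the compression limit for $Y$ and have $\Delta(\phi_n|Z)\to1$.

(b) There are $\gamma,c>0$ with the following property. For all integers $\ell_n\to\infty$ with $2^{\ell_n}\le n$, there are encoders that achieve the compression limit for $Y$ with $\varepsilon_n=O(2^{-\ell_n})$ and, for large $n$, are $\gamma n$-resilient and satisfy $D(\phi_n|Z)\ge cn2^{-\ell_n}$.

By (a), no sublinear resilience can replace local security in Theorem 7. By (b), error $O(n^{-1})$ does not suffice in Theorem 13, and linearity cannot be dropped from Theorem 14. Part (b) with $2^{\ell_n}\approx\sqrt n$, together with (1), also shows that the exponent $1-\theta$ in (7) cannot be replaced by a number greater than one.

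### 4.2 Proofs of Theorems 13 and 14 and Corollary 15

*Proof of Theorem 13.* Choose $\theta$ with $(1+\alpha)(1-\theta)>1$. Then $\Delta(\phi_n|Z)=o(1/n)$ by (7), and (1) applies. $\square$

For Theorem 14, we first show that weak security of a linear function comes with exponential tails.

**Lemma 17.** If $f_n$ is linear and $D(f_n|Y)=o(n)$, then $\tau(e^{\gamma n})$ decays exponentially for every $\gamma>0$.

*Proof.* Let
$$\mathcal B=\{(x^n,y^n):M_nP(f_n(x^n)|y^n)>e^{\gamma n}\},$$
so that $\Pr(\mathcal B)=\tau(e^{\gamma n})$. Choose $\zeta>0$ such that Hamming balls of radius $\zeta n$ in $(\mathcal X\times\mathcal Y)^n$ have at most $e^{\gamma n/2}$ points. Let $\mathcal B'$ be the $\zeta n$-neighborhood of $\mathcal B$, and let $\mathcal E=\{(f_n(x^n),y^n):(x^n,y^n)\in\mathcal B'\}$.

Fix $y^n$. By linearity, every $s$ with $(s,y^n)\in\mathcal E$ has the form $\tilde s+f_n(w^n)$, where $(w^n,\tilde y^n)$ is within distance $\zeta n$ of $(0,y^n)$ and $P(\tilde s|\tilde y^n)>e^{\gamma n}/M_n$. There are at most $e^{\gamma n/2}\cdot M_ne^{-\gamma n}$ such values. Thus $(P_U\times P_Y^n)(\mathcal E)\le e^{-\gamma n/2}$, and data processing gives
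$$D(f_n|Y)\ge P_{SY^n}(\mathcal E)\,\frac{\gamma n}2-\log2.$$
Hence $\Pr(\mathcal B')\le P_{SY^n}(\mathcal E)\to0$.

Under a product distribution, two sets at Hamming distance at least $\zeta n$ have probabilities whose product is at most $e^{-\zeta^2n}$ [23]. Applying this to $\mathcal B$ and the complement of $\mathcal B'$ gives $\Pr(\mathcal B)\le2e^{-\zeta^2n}$ for large $n$. $\square$

*Proof of Theorem 14.* Use (5) with $\theta=1/2$ and $L=e^{acn}$, where $c$ is the constant in Definition 2. The first term decays exponentially by Lemma 17, and the second is $O(e^{-acn/2})$. The claim on the divergence follows from (1). $\square$

*Proof of Corollary 15.* Sufficiency follows from (3), Proposition 3(a) and Theorem 14.

For necessity, let $\chi(z)$ be the sign of $\mathrm E[(-1)^X|Z=z]$, so that $b=\mathrm E[(-1)^X\chi(Z)]>0$. Choose $v\ne0$ such that $v^{\mathsf T}H_n$ has a support $I$ of size $d_n$. The test $(-1)^{v\cdot S}\prod_{i\in I}\chi(Z_i)$ has mean $b^{d_n}$ under the actual distribution and mean zero under the ideal one. Thus $2\Delta(\phi_n|Z)\ge b^{d_n}$. By Pinsker's inequality, exponential decay of the divergence forces $\liminf d_n/n>0$. $\square$

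## 5. Conclusion

A locally secure Slepian-Wolf encoder at the compression limit satisfies the variational distance criterion against every strictly degraded eavesdropper. It satisfies the divergence criterion as well if it is linear or its error is $O(n^{-1-\alpha})$. For linear encoders of uniform symbols, strong security against such an eavesdropper can therefore be certified by two standard properties of a code: its decoding performance and its dual distance. The results do not cover sparse parity-check matrices, and the test in the proof of Corollary 15 shows that, for uniform bits, a row of bounded weight does leak. We leave open whether $\varepsilon_n^{1-\theta}$ in (7) can be replaced by $\varepsilon_n$.

## Appendix A: Proof of Eq. (10)

Consider the polynomial $G(z)=\sum_jz^jh^{(j)}$ for complex $z$. By (8), $\|G(z)\|_{Q,2}\le1$ for $|z|\le1/\rho$. For $t\in[0,1]$, we have $G(t)=T_th$ and so $\|G(t)\|_\infty\le1$.

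Let $E_R$ be the closed Bernstein ellipse with foci $0,1$ and parameter $R>1$. Choose $R$, depending only on $\rho$, so that $E_R\subset\{|z|\le1/\rho\}$. Expand $G$ in the Chebyshev polynomials of $[0,1]$, with coefficients $a_j$. The integral formula for $a_j$ on the interval gives $\|a_j\|_\infty\le2$. The same formula on the boundary of $E_R$ gives $\|a_j\|_{Q,2}\le2R^{-j}$. Hence $\|a_j\|_{Q,p}\le2R^{-2j/p}$. On $E_{R^{1/p}}$, the $j$th Chebyshev polynomial has modulus at most $R^{j/p}$. Therefore
$$\|G(z)\|_{Q,p}\le C_2:=\frac2{1-R^{-1/p}}\qquad(z\in E_{R^{1/p}}).$$

Let $\Psi$ map the unit disc conformally onto the interior of $E_{R^{1/p}}$, with $\Psi(0)=0$ and $\Psi'(0)>0$. It extends continuously to the closed disc, and it is real and increasing on $(-1,1)$. Put $\kappa=\Psi^{-1}(1)$ and $b=\Psi^{-1}(\eta/p)$, so that $0<b<\kappa<1$. Define
$$w_i=\frac{ib}m,\qquad t_i=\Psi(w_i),\qquad\Pi(w)=\prod_{i=0}^m\frac{w-w_i}{1-w_iw},\qquad c_i=\frac{\Pi(\kappa)}{\Pi'(w_i)(\kappa-w_i)}.$$
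By the residue theorem,
$$r=G(1)-\sum_ic_iG(t_i)=\frac{\Pi(\kappa)}{2\pi\mathrm i}\oint_{|w|=1}\frac{G(\Psi(w))}{\Pi(w)(w-\kappa)}\,dw.$$
On the unit circle $|\Pi|=1$, and each factor of $\Pi(\kappa)$ lies in $(0,\kappa]$. Thus $\|r\|_{Q,p}\le C_2\kappa^{m+1}/(1-\kappa)$. Moreover,
$$|\Pi'(w_i)|\ge\prod_{l\ne i}|w_i-w_l|=(b/m)^m\,i!\,(m-i)!,$$
so $A\le(2e/b)^m/(\kappa-b)$. Both bounds in (10) follow for a suitable $C_1$. $\square$

## Appendix B: Proof of Proposition 16

We use two standard facts about a uniformly random binary matrix with $N$ columns. Each holds with probability tending to one.

- If it has at most $RN+o(N)$ rows, where $R<1$, then every nontrivial combination of rows has weight at least $\omega(R)N$, for a constant $\omega(R)>0$. This is the Gilbert-Varshamov argument.
- If it has at least $r(N)=\lceil NH(X|Y)/\log2+N^{2/3}\rceil$ rows, then it is a Slepian-Wolf encoder for $Y$ with error at most $1/N$. Indeed, its mean error is $e^{-\Omega(N^{1/3})}$ by Hoeffding's inequality and the union bound.

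Fix $R_0<1$ with $R_0\log2>H(X|Z)$.(a) We may assume $k_n\to\infty$. Let $N=\lceil k_n/\omega(R_0)\rceil=o(n)$. Take a block-diagonal matrix with random blocks of sizes $r(n-N)\times(n-N)$ and $\lceil R_0N\rceil\times N$. By the two facts, some choice achieves the compression limit and has dual distance at least $k_n$ for large $n$.

Given Eve's observation, the input of the second block lies, with probability tending to one, in a set of $e^{NH(X|Z)+o(N)}$ words. Their images form a vanishing fraction of the outputs of that block. Hence $\Delta(\phi_n|Z)\to1$.

(b) Fix $\beta\in(0,1)$ with $R_0\beta<H(X|Y)/\log2$. Let $N=\lfloor\beta n\rfloor$ and $r_0=\lceil R_0N\rceil$. Take independent random matrices $F$, $H_0$ and $H_1$ with $n$ columns and with $\ell_n$, $r(n)$ and $r(n)$ rows. All entries are uniform, except that the first $r_0$ rows of $H_0$ vanish outside the first $N$ columns. Define
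$$\phi_n(x)=\begin{cases}(Fx,H_1x)&\text{if }Fx\ne0,\\(0,H_0x)&\text{if }Fx=0.\end{cases}$$

Stack $F$ on either $H_0$ or $H_1$. A nontrivial combination of rows is uniform on $\{0,1\}^n$, unless it uses only the first $r_0$ rows of $H_0$, in which case it is uniform on the first $N$ coordinates. By the Gilbert-Varshamov argument, with probability tending to one all these combinations have weight at least $\gamma n$, for a fixed $\gamma>0$. Fix such matrices for which $H_1$ also has error at most $1/n$. All bins are then cosets of equal size of codes with dual distance at least $\gamma n$. So $\phi_n$ is $\gamma n$-resilient, and $\varepsilon_n\le2^{-\ell_n}+1/n$.

For a key value $s$ whose first component is zero, $H(X^N|S=s)\le(N-r_0)\log2$, and each $X_i$ is uniform given $S=s$. Therefore
$$D(P_{Z^N|S=s}\|P_Z^N)=NI(X;Z)-I(X^N;Z^N|S=s)\ge r_0\log2-NH(X|Z)\ge cn$$
for a fixed $c>0$ and all large $n$. These values of $s$ have total probability $2^{-\ell_n}$, which proves the claim. $\square$

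## Appendix C: Eq. (6) for a Quantum Eavesdropper

Let $Q=Q_A\otimes\sigma^{\otimes n}$ be a finite-dimensional density operator of full rank, and let $P$ be any density operator on the same space. Let $V$ be a quantum channel, with its output restricted to the support of $V(\sigma)$. Read $d$ as the trace distance and $D$ as the quantum relative entropy. Strict degradation now means that, for some $\rho\in(0,1)$,
$$\mathrm{Tr}\,\sigma\,V^*(g)^\dagger V^*(g)\le\rho^2\,\mathrm{Tr}\,V(\sigma)\,g^\dagger g\qquad\text{whenever }\mathrm{Tr}\,V(\sigma)g=0,$$
where $V^*$ is the adjoint map. The erasure channel that keeps its input with probability $t$ satisfies this with $\rho^2=t$.

We follow Section 3.2 with $p=2$. Take a Hermitian $g$ of norm at most one that attains $2\Delta_V$, and let $h=(V^*)^{\otimes n}(g)$. The inner product $\mathrm{Tr}\,Qx^\dagger y$ is a tensor product of inner products, so the orthogonal decomposition and (8) are unchanged. Let $h_I$ be the partial expectation of $h$ against $\sigma$ outside $I$. It is Hermitian and has norm at most one. The product $h_Ih_J$ has norm at most one and acts only on $A$ and the systems in $I\cup J$, so (9) holds. As before, we obtain
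$$\mathrm{Tr}\,Qr=0,\qquad\mathrm{Tr}\,Qr^2\le\rho^{2(m+1)},\qquad(\mathrm{Tr}\,Pr^2)^{1/2}\le2+A\sqrt{2\Delta_\eta}.$$

Now measure the Hermitian operator $r$, and let $P'$ and $Q'$ be the outcome distributions under $P$ and $Q$. Apply the splitting in Lemma 12 to the event $\{P'\le LQ'\}$. Since $D(P'\|Q')\le D(P\|Q)$, inequality (11) gives (4) with $\tau(L)$ replaced by $(D(P\|Q)+1)/\log L$. This is all that the proof of Corollary 6 uses. $\square$
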